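# Optimal running times for solving $p$-dispersion-sum problems in three or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the cost of solving the Euclidean $p$-dispersion-sum problem (PDSP) depends on the number of coordinates $s$ and the optimality gap $\varepsilon$. For every fixed $s\ge3$, we give a deterministic algorithm whose running time is a polynomial plus $\exp(\varepsilon^{-(s-2)/(s+1)+o(1)})$. When the gap is any fixed inverse power of $p$, the exponential term is also at most $\exp(p^{(s-2)/(s-1)+o(1)})$. Under the Exponential Time Hypothesis, both exponents are optimal, as is the whole trade-off between $p$ and $\varepsilon$. A gap of order $p^{-s/(s-1)}$ can be reached in polynomial time, and reaching any smaller power of $p$ is NP-hard.

**Keywords** Combinatorial optimization · $p$-dispersion problem · approximation schemes · Exponential Time Hypothesis

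**Mathematics Subject Classification** 90C09; 90C60; 90B80; 68Q17

## 1 Introduction

Choosing items that are as far apart as possible is a recurring task in facility location, genetics and information retrieval. The most studied model goes back to Kuby (1987) and rewards the sum of the pairwise distances. Given locations $v_1,\dots,v_n\in\mathbb Q^s$, let $q_{il}=\|v_i-v_l\|$ be their Euclidean distances and $Q=[q_{il}]$. The problem is

$$
\max\ f(x)=\tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad \sum_{i=1}^n x_i=p,\quad x\in\{0,1\}^n. \tag{PDSP}
$$

We write $f^*$ for its optimal value and call a feasible $x$ an *$\varepsilon$-solution* if $f(x)\ge(1-\varepsilon)f^*$.

Branch and bound methods such as that of Pisinger (2006) handle only small instances, and Martí et al. (2022) pointed to the lack of a fast exact solver. Spiers, Bui and Loxton (2022) showed that the tangent planes of $f$ are valid cuts, and used them to solve planar instances with two thousand locations. They also found that the method deteriorates quickly as $s$ grows, and asked whether this can be prevented.

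The known worst-case bounds do not settle the role of $s$. Ravi et al. (1994) solved the case $s=1$ in polynomial time, and Fekete and Meijer (2004) asked about hardness in fixed dimension. Cevallos et al. (2015) rounded the concave relaxation to a gap of $O(\log p/p)$, and Cevallos et al. (2016) reached $O(1/p)$ by local search. Cevallos et al. (2018) gave an approximation scheme for doubling metrics, which in $\mathbb R^s$ takes time exponential in $\varepsilon^{-s}$. They also proved NP-hardness for *squared* distances in $\mathbb R^3$. The best dependence on $\varepsilon$ that we can extract from these papers is $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$, by using local search for large $p$ and enumeration on a grid for small $p$.

This paper finds the optimal exponents for every $s\ge3$. They are governed by

$$
W:=\min\left\{p^{1/(s-1)},\ \varepsilon^{-1}p^{-s/(s-1)}\right\}. \tag{1}
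$$

We compute an $\varepsilon$-solution in polynomial time plus $\exp(W^{s-2}\operatorname{polylog}(1/\varepsilon))$. We also prove a matching lower bound under the Exponential Time Hypothesis (ETH), by which 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). For $\varepsilon=p^{-b}$ there are three regimes.

| Gap exponent | Optimal running time, up to a polynomial |
|---|---|
| $b<\frac{s}{s-1}$ | polynomial |
| $\frac{s}{s-1}<b\le\frac{s+1}{s-1}$ | $\exp\big(p^{(s-2)(b-\frac{s}{s-1})+o(1)}\big)$ |
| $b\ge\frac{s+1}{s-1}$ | $\exp\big(p^{\frac{s-2}{s-1}+o(1)}\big)$ |

The worst case over $p$ is $\exp(\varepsilon^{-(s-2)/(s+1)+o(1)})$. The exponent of $1/\varepsilon$ is $1/4$ in three dimensions, $2/5$ in four, and tends to $1$. Hence, under ETH, no method escapes the deterioration with $s$ in the worst case. Kisfaludi-Bak et al. (2021) obtained a result of this kind for the Euclidean travelling salesman problem.

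The algorithm uses a single tangent plane and minimizes its error scale by scale. It combines random dissection (Arora, 1998), moment expansions (Greengard & Rokhlin, 1987) and Fourier averaging over rotations (see Beck & Chen, 1987). The lower bound embeds an Ising model, in the tradition of Barahona (1982). The closest construction is that of Emmerich (2026), who used chains of small squares to prove NP-hardness of planar Riesz energy subset selection. Our rings are higher-order versions of those squares. Tight exponents also require wires that cross without interacting, and a background that cancels all linear terms.

Section 2 presents the algorithm, whose running time is established in Theorem 1. Section 3 proves the lower bound, Theorem 2. Section 4 lists the questions that remain.

## 2 Single Cut Methodology

Fix $s\ge3$ and put $d:=s-1$. In this section, $C$, $c$ and all implied constants are positive and depend only on $s$. We assume that $p\ge2$ and that the locations do not all coincide. Let $K$ be the feasible set of (PDSP), and let

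$$
P:=\Big\{x\in[0,1]^n:\sum_i x_i=p\Big\},\qquad \bar f:=\max_P f .
$$

The tangent plane of $f$ at $y$ is $h(x,y)=\langle Qy,x\rangle-f(y)$. As in Spiers et al. (2022),

$$
f(x)=h(x,y)-E(x-y),\qquad E(z):=-\tfrac12\langle Qz,z\rangle. \tag{2}
$$

We call $E$ the *energy*. Since $\int_0^\infty(1-e^{-q^2/t^2})\,dt=\sqrt\pi\,q$, every $z$ with $\sum_i z_i=0$ satisfies

$$
E(z)=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,l}z_iz_l\,e^{-q_{il}^2/t^2}\,dt \tag{3}
$$

(Schoenberg, 1938). The integrand is nonnegative, because for all $z\in\mathbb R^n$,

$$
\sum_{i,l}z_iz_l\,e^{-q_{il}^2/t^2}=\Big(\frac4{\pi t^2}\Big)^{s/2}\int_{\mathbb R^s}\Big(\sum_i z_ie^{-2\|v_i-w\|^2/t^2}\Big)^2dw. \tag{4}
$$

The following standard fact is the reason that $s-1$ appears in (1).

**Lemma 1.** *Consider a grid of cubes of side $t$ in $\mathbb R^s$. Within any cube of side $kt$, $k\ge1$, the boundary of a compact convex set meets $O(k^{d})$ grid cubes.*

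*Proof.* Intersect the set with the large cube. The grid cubes in question lie within distance $\sqrt s\,t$ of the boundary of this intersection. That neighbourhood is swept out by the boundaries of inner and outer parallel bodies. These bodies are convex and lie in a cube of side $O(kt)$, so each has surface area $O((kt)^d)$. The neighbourhood therefore has volume $O(k^dt^s)$. ∎

We first choose the point at which the tangent plane is taken. The rounding refines that of Cevallos et al. (2015). It pairs nearest locations, as in the pivotal sampling of Grafström et al. (2012).

**Proposition 1.** *There is a constant $C_0$ and a polynomial-time algorithm that finds $y\in K$ with*

$$
\bar f-f(y)\le C_0\,p^{-s/d}f^*.
$$

*Furthermore, every optimal solution $x^*$ satisfies $E(x^*-y)\le4C_0\,p^{-s/d}f^*$.*

*Proof.* Round the entries of $Q$ and subtract a small multiple of the identity. This gives a rational, symmetric, conditionally negative definite matrix $\tilde Q$ within $f^*/p^4$ of $Q$ entrywise. Maximizing $\langle\tilde Qx,x\rangle$ over $P$ is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1980). Its solution $x$ has $f(x)\ge\bar f-f^*/p^2$.

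By optimality, there is $\lambda$ with $(\tilde Qx)_i\le\lambda$ when $x_i<1$ and $(\tilde Qx)_i\ge\lambda$ when $x_i>0$. Hence $p\lambda\le\langle\tilde Qx,x\rangle$, and $(Qx)_i\le3\bar f/p$ whenever $x_i$ is fractional. The triangle inequality gives $pq_{il}\le(Qx)_i+(Qx)_l$. Thus the fractional locations have diameter at most $\varrho:=6\bar f/p^2$.

Suppose a fractional location $v_i$ is a convex combination $\sum_l\alpha_lv_l$ of other fractional locations. Move $x$ in the direction $\alpha-e_i$ until a fractional coordinate becomes integral, and call the result $x'$. Convexity of the norm gives $Q(x'-x)\ge0$ componentwise, so

$$
f(x')-f(x)=\tfrac12\langle Q(x'-x),x'+x\rangle\ge0.
$$

After at most $n$ such steps, the fractional locations are distinct vertices of their convex hull.

Now let $V(x):=\sum_ix_i(1-x_i)$, and repeatedly take a closest pair $i,l$ of fractional locations. The function $f-\frac12q_{il}V$ is affine in the direction $e_i-e_l$. Move in the sense in which it does not decrease, until $x_i$ or $x_l$ is integral. The loss in $f$ is at most $\frac12q_{il}(V_{\rm before}-V_{\rm after})$. The process ends at some $y\in K$.

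The distances used are nondecreasing. By summation by parts, the total loss is at most $\frac12\int_0^\varrho V_t\,dt$, where $V_t$ is the value of $V$ at the first moment when all fractional locations are more than $t$ apart. Lemma 1 gives $V_t\le\min\{p,C(\varrho/t)^d\}$. As $d\ge2$, the loss is $O(\varrho p^{1-1/d})=O(p^{-s/d}\bar f)$.

For large $p$ this implies $\bar f=O(f^*)$. For bounded $p$ the same follows from $\bar f\le p^2f^*$. This proves the first assertion. The second follows from

$$
\bar f\ge f\big(\tfrac12(x^*+y)\big)=\tfrac12f(x^*)+\tfrac12f(y)+\tfrac14E(x^*-y).\qquad∎
$$

It remains to treat $\varepsilon<C_0p^{-s/d}$, in which case $p=O(1/\varepsilon)$ and $W\ge c$. Choose $J=O(\log(1/\varepsilon))$ so that $p^2J/(\varepsilon2^J)$ is below a sufficiently small constant. Scale and translate the locations so that their bounding box lies in $[0,2^J]^s$ and has a side of length $2^J$. Round the coordinates to integers, and keep at most $p$ locations at each integer point.

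Objective values change by $O(p^2)$, and now $f^*\ge2^J$ and $n=2^{O(J)}$. Errors of size $O(p^2J)$ are a small fraction of $\varepsilon f^*$. We work with this instance and take $y$ from Proposition 1 applied to it.

Let $\Omega:=[0,8\cdot4^J)^s$. A *cell of level $j\ge0$* is a half-open dyadic subcube of $\Omega$ of side $2^j$. For a cell $X$, let $\mathcal N(X)$ consist of the at most $3^s$ cells of the same level that touch $X$, including $X$. A *placement* is an orthogonal matrix $\mathcal R$ together with a shift $\tau\in[3\cdot4^J,4\cdot4^J)^s$. It puts location $i$ at $u_i:=\lfloor\mathcal Rv_i+\tau\rfloor$. We write $z^X$ for the restriction of $z$ to the locations placed in $X$.

For $X$ of level $j$, let $I_j:=[2^{j-1}/J,\,2^j/J]$. Following (3) and (4), define the positive semidefinite form

$$
T_X(z):=\frac1{2\sqrt\pi}\int_{I_j}\Big(\frac4{\pi t^2}\Big)^{s/2}\int_X\Big(\sum_iz_ie^{-2\|u_i-w\|^2/t^2}\Big)^2dw\,dt .
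$$

Given a family $\mathcal H$ of cells, called *hidden*, put $\tilde E(z,\mathcal H):=\sum_X\tilde E_X$, where

$$
\tilde E_X:=\begin{cases}T_X\big(\sum_{Y\in\mathcal N(X)}z^Y\big)&\text{if }\mathcal N(X)\cap\mathcal H=\emptyset,\\[2pt] 3^s\sum_{Y\in\mathcal N(X)}T_X(z^Y)&\text{otherwise.}\end{cases}
$$

Hiding a cell separates it from its neighbours. The next result shows that this is always safe, and cheap if it is done rarely.

**Lemma 2.** *Let $x\in K$ and $z=x-y$.*

1. *For every placement and every $\mathcal H$, we have $\tilde E(z,\mathcal H)\ge E(z)-O(p^2J)$.*
2. *There is a placement with the following property. If $\mathcal H$ is a random family of cells of level at most $2J$ that contains each cell with probability at most $\eta$, then*
$$\mathbb E\,\tilde E(z,\mathcal H)\le(1+C\eta J)E(z)+O(p^2J).$$

*Proof.* We first compare $\tilde E(z,\emptyset)$ with (3) and (4), using $\|z\|_1\le2p$. Rounding the placed locations changes $E(z)$ by $O(p^2)$. The range $t\le1/(2J)$ contributes $O(p^2)$. Since $\sum_iz_i=0$, the integrand in (3) is $O(p^24^J/t^2)$, so the range $t\ge8\cdot4^J/J$ contributes $O(p^2J)$. Every other omitted Gaussian has $\|u_i-w\|\ge Jt/4$, and these omissions change the integral by $O(p^24^Je^{-J^2/16})$. Hence

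$$
\tilde E(z,\emptyset)=E(z)+O(p^2J).
$$

The Cauchy–Schwarz inequality gives $\tilde E(z,\mathcal H)\ge\tilde E(z,\emptyset)$, which proves the first assertion.

For the second, $\mathcal N(X)$ meets $\mathcal H$ with probability at most $3^s\eta$, and we may assume $\eta\le1$. By (4), the expected excess over $\tilde E(z,\emptyset)$ is at most

$$
C\eta\sum_{j\le2J}\int_{I_j}\ \sum_{Y\text{ of level }j}\ \sum_{u_i,u_l\in Y}z_iz_l\,e^{-\|u_i-u_l\|^2/t^2}dt. \tag{5}
$$

The function $q\mapsto\int_{I_j}e^{-q^2/t^2}dt$ is $1$-Lipschitz. We may therefore replace $\|u_i-u_l\|$ by $q_{il}$ at a cost of $O(p^2J)$. We now average over uniformly random placements.

Let $g(u):=e^{-u^2/t^2}\max\{0,1-|u|/2^j\}$. The mean over $\tau$ of the integrand in (5) is

$$
\sum_{i,l}z_iz_l\prod_{k=1}^sg\big((\mathcal R(v_i-v_l))_k\big).
$$

We have $\|g\|_1=O(t)$. Since $t\le2^j$, the total variation of $g'$ is $O(1/t)$. Thus $|\hat g(\xi)|\le Ct/(1+t^2\xi^2)$. Writing $\hat z(\xi):=\sum_iz_ie^{\mathrm i\langle\xi,v_i\rangle}$, Fourier inversion bounds the last display by

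$$
Ct^s\int_{\mathbb R^s}|\hat z(\xi)|^2\prod_k\big(1+t^2(\mathcal R\xi)_k^2\big)^{-1}d\xi .
$$

The mean of $\prod_k(1+w_k^2)^{-1}$ over the sphere $\|w\|=r$ is $O(r^{-s-1})$. Indeed, where $|w_1|$ is the largest coordinate, the first factor is at most $s/r^2$ and the surface element is at most $\sqrt s\,dw_2\cdots dw_s$. The other factors have bounded integral, and the area of the sphere is of order $r^{s-1}$.

Averaging over $\mathcal R$ therefore gives at most

$$
\frac Ct\int|\hat z(\xi)|^2\|\xi\|^{-s-1}d\xi=O\big(E(z)/t\big),
$$

where we used $\|v\|=c\int(1-\cos\langle\xi,v\rangle)\|\xi\|^{-s-1}d\xi$. Integration over $I_j$ gives $O(E(z))$ for each level. Some placement makes (5) no larger than its mean. ∎

We next write $\langle Qy,x\rangle-\tilde E(x-y,\mathcal H)$ as a sum of local terms. The Gaussians in $\tilde E$ have exponents in $[-32sJ^2,0]$. Replacing the exponential by its Taylor polynomial of degree $O(J^2)$ changes each of them by at most $e^{-J^2}$, and changes $\tilde E$ by $O(p^2)$. After this replacement, $\tilde E$ depends on $x$ only through the integer moment vectors

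$$
\mu_X:=\Big(\sum_{u_i\in X}x_iu_i^\alpha\Big)_{|\alpha|\le CJ^2}.
$$

Each ranges over an explicit set of size $\exp(J^{O(1)})$. We give each cell two variables, $\mu_X$ and $\sigma_X$. The second equals a symbol $\bot$ if $X$ is hidden, and equals $\mu_X$ otherwise. Two terms are attached to $X$.

- The first term involves $\mu_X$, $\sigma_X$ and the moments of the children of $X$. It is $-\infty$ unless $\sigma_X\in\{\mu_X,\bot\}$ and $\mu_X$ is the sum of its children's moments. For $X=\Omega$ it also requires the zeroth moment to be $p$. For a unit cell, $\mu_X$ must instead be the moment vector of some number $k$ of its locations, and the term collects the $k$ largest values $(Qy)_i$ in the cell. If $\sigma_X=\bot$, it subtracts $3^s\sum_{Y\in\mathcal N(X)}T_Y(z^X)$.
- The second term involves only the $\sigma_Y$ with $Y\in\mathcal N(X)$. If none of them is $\bot$, it subtracts $\tilde E_X$. Otherwise it subtracts $3^sT_X(z^Y)$ for each $Y$ with $\sigma_Y\ne\bot$.

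The coefficients are integrals of polynomials in $w$ and $1/t$, so the terms can be evaluated with total error $O(1)$. Every assignment of finite value yields $x\in K$ and $\mathcal H$ for which that value is $\langle Qy,x\rangle-\tilde E(x-y,\mathcal H)+O(p^2)$. Conversely, every pair $(x,\mathcal H)$ yields an assignment of at least this value.

A *box* is a product of half-open intervals with integer endpoints, contained in $\Omega$. A cell and its two terms *belong* to a box if the lowest corner of the cell lies in it. The *interface* of a box $B$ is the set of variables that occur both in a term belonging to $B$ and in a term not belonging to $B$.

Given $D$, let $\Lambda(B)$ be the list of interface assignments that arise as follows. Choose a family $\mathcal D$ of at most $D$ cells, including $\Omega$. For each of them, choose a moment vector and whether it is hidden. Every other cell $X$ inherits from the smallest $X'\in\mathcal D$ containing it:

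- $X$ is hidden exactly when $X'$ is.
- If $\mu_{X'}=0$ then $\mu_X=0$. Otherwise $\mu_X$ is the moment vector of all locations in $X$.

The list has size $\exp(DJ^{O(1)})$. We show that a small $D$ suffices.

**Lemma 3.** *Fix a placement, an optimal solution $x^*$ and an integer $m\ge8$. Let $D=CJ^2\min\{m,p^{1/d}\}^{s-2}$, with $C$ large enough. There are a random recursive partition of $\Omega$ into unit boxes and a random family $\mathcal H$ of cells of level at most $2J$ such that*

1. *each cell is hidden with probability $O(J/m)$;*
2. *for every box $B$ of the recursion, the interface assignment given by $(x^*,\mathcal H)$ lies in $\Lambda(B)$.*

*Proof.* Call a cell *mixed* if it contains both a selected and an unselected location. No selected $v_i$ lies in the interior of the convex hull of the unselected locations. Otherwise the convex function $v\mapsto\sum_{l\ne i}x_l^*\|v-v_l\|$, which is constant on no open set, would be larger at some unselected location than at $v_i$. An exchange would then improve $x^*$. Hence every mixed cell meets the boundary of the placed hull, and Lemma 1 applies. There are also at most $p$ mixed cells on each level.

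Consider a box $B$ with longest side $\ell\ge2$, and let $t$ be the largest power of two not exceeding $\max\{1,\ell/m\}$. We split that side at a multiple of $t$ lying at least $\ell/4$ from both ends. There are at least $c\ell/t$ such positions. Since $t$ never increases along the recursion, $B$ is a union of cells of side $t$. Each part has at most $3/4$ of the volume of $B$, so the depth is $O(J)$.

Let $F$ be the common face of the two parts. Call a cell *near* $F$ if its distance from $F$ in the maximum norm is at most its side. Ancestors of near cells are near. The *weight* of $F$ is the number of mixed cells of side at least $t$ that are near $F$.

Suppose that the position is uniformly random. For cells of side $\ell/k$, with $1\le k\le\ell/t\le2m$, only $O(\min\{p,k^d\})$ mixed cells can be near $F$. Each is near with probability $O(1/k)$. Their expected number is therefore

$$
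O\big(\min\{p/k,\ k^{s-2}\}\big)=O\big(\min\{m,p^{1/d}\}^{s-2}\big).
$$

Each level of side greater than $\ell$ contributes $O(1)$. So at least half of the positions have weight $O(J\min\{m,p^{1/d}\}^{s-2})$, and we choose uniformly among these. If $t>1$, we hide every mixed cell of side $t$ that lies in $B$ and is near $F$, together with all its descendants.

A cell can be hidden only by the $O(J)$ boxes that contain it. Given the earlier choices, each does so with probability $O(t/\ell)=O(1/m)$. This proves the first assertion.

Now fix a box $B'$ of the recursion. Let $\mathcal D$ consist of $\Omega$, the cells counted in the weights of the splits leading to $B'$, and the children of those cells. Then $|\mathcal D|\le D$. Give these cells their true values.

Take an interface variable of $B'$, say a variable of the cell $X$. It occurs in a term of a neighbour or of the parent of $X$, where exactly one of the two cells belongs to $B'$. Their corners are separated by the split $F$ of some ancestor box $B$, so $X$ is near $F$. Let $t$ be the spacing used for $B$, and let $X'$ be the smallest cell of $\mathcal D$ containing $X$. We may assume $X'\ne X$.

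If $X'$ is not mixed, the inherited moments are correct. The inherited status is correct too, because any mixed cell containing $X$ also contains $X'$.

If $X'$ is mixed, its side is less than $t$, since otherwise its children would be in $\mathcal D$. Its ancestor of side $t$ is then mixed, near $F$ and inside $B$. Hence $X'$ and $X$ are both hidden. That ancestor lies on one side of $F$ and contains the parent of $X$. So the variable in question is $\sigma_X$, and its inherited value $\bot$ is correct. ∎

> **Algorithm 1.** Single cut method for (PDSP).
>
> 1. If $\varepsilon\ge C_0p^{-s/d}$, return the point of Proposition 1.
> 2. Scale and round the instance, and compute $y$. Set $m\leftarrow\max\{8,\lceil CJ^2p^{-s/d}/\varepsilon\rceil\}$ and take $D$ from Lemma 3.
> 3. For each possible tuple $(u_1,\dots,u_n)$, process the boxes $B$ in order of volume. For each entry of $\Lambda(B)$, store the best assignment found for the terms belonging to $B$.
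>    - For a unit box, enumerate the values of its $O(J)$ variables.
>    - For a larger box, try every split into two boxes and every pair of stored assignments that agree on their common variables.
> 4. Evaluate $f$ to within $1$ at the solutions stored for $\Omega$, and return the best.

Step 3 needs only $2^{O(J)}$ tuples. Each coordinate of a tuple has the form $(\lfloor\langle\alpha,v_i\rangle+\beta\rfloor)_i$, with $\alpha\in[-1,1]^s$ and $\beta\in[3\cdot4^J,4\cdot4^J]$. This vector is constant on the faces of an arrangement of $2^{O(J)}$ hyperplanes in $\mathbb R^{s+1}$, and the faces can be listed in time $2^{O(J)}$. Tuples that come from no placement do no harm, because Step 4 uses the true objective.

**Theorem 1.** *For fixed $s\ge3$ and any $\varepsilon\in(0,\frac12]$, Algorithm 1 returns an $\varepsilon$-solution. Its running time is a polynomial in the input length plus*

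$$
\exp\big(O(W^{s-2}\log^C(1/\varepsilon))\big),\qquad\text{where}\quad W^{s-2}\le\min\Big\{p^{\frac{s-2}{s-1}},\ \varepsilon^{-\frac{s-2}{s+1}}\Big\}.
$$

*It runs in polynomial time when $\varepsilon\ge C_0p^{-s/(s-1)}$.*

*Proof.* Proposition 1 covers Step 1. Otherwise, take the placement that Lemma 2 gives for $x^*$. By Lemmas 2 and 3, some outcome $\mathcal H^*$ of the random recursion satisfies

$$
\tilde E(x^*-y,\mathcal H^*)\le\big(1+O(J^2/m)\big)E(x^*-y)+O(p^2J).
$$

A variable shared by the terms of two disjoint boxes lies in both interfaces. Induction along this recursion therefore shows that the value stored for $\Omega$ is at least that of $(x^*,\mathcal H^*)$. Let $(x,\mathcal H)$ be the stored solution. By (2), Lemma 2 and Proposition 1,

$$
\begin{aligned}
f(x)&\ge h(x,y)-\tilde E(x-y,\mathcal H)-O(p^2J)\\
&\ge h(x^*,y)-\tilde E(x^*-y,\mathcal H^*)-O(p^2J)\\
&\ge f^*-O(J^2p^{-s/d}/m)f^*-O(p^2J).
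\end{aligned}
$$

By the choice of $m$ and $J$, the output is an $\varepsilon$-solution of the original instance.

There are $2^{O(J)}$ tuples, boxes and splits. The lists have size $\exp(DJ^{O(1)})$, and $D\le W^{s-2}J^{O(1)}$. Finally, (1) gives $W^{s+1}\le(p^{1/d})^s\cdot\varepsilon^{-1}p^{-s/d}=\varepsilon^{-1}$. ∎

## 3 Hardness Results

We now show that these exponents cannot be improved. The starting point is a constraint problem on a grid.

**Lemma 4.** *There are constants $\Delta,\theta>0$ and a polynomial-time map from 3-SAT formulas with $m$ clauses to an integer $L_0$ and a system of constraints with the following properties.*

1. *The variables take values $\pm1$ and are indexed by distinct points of $\{0,\dots,N\}^{d-1}$, where $m\le N^{d-1}\le m^{1+o(1)}$.*
2. *Each constraint requires two variables to be equal, or to be different. Their indices differ in exactly one coordinate. Each variable is in at most $\Delta$ constraints.*
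3. *If the formula is satisfiable, some assignment violates at most $L_0$ constraints. Otherwise, every assignment violates at least $L_0+\theta N^{d-1}$.*

*Proof.* We use the quasi-linear PCP theorem of Dinur (2007), followed by the linear-size reductions of Papadimitriou and Yannakakis (1991). They produce a bounded-degree Max-Cut instance with $n_G\le m\log^{O(1)}m$ vertices and a threshold $L_0$. The least number of uncut edges is at most $L_0$ for satisfiable formulas, and at least $L_0+cn_G$ otherwise. By taking disjoint copies, we may assume $n_G\ge m$.

Place the vertices in a $(d-1)$-dimensional grid of side $\lceil n_G^{1/(d-1)}\rceil$, and partition the edges into $\chi=O(1)$ matchings. Each matching defines a permutation of the grid. Any such permutation is a product of permutations that change only coordinate $1,\dots,d-1,d-1,\dots,1$, in this order. This is the routing theorem for Beneš networks (Beneš, 1965), and follows inductively from König's edge colouring theorem. Insert $d-1$ identity steps in the middle, one for each coordinate in increasing order.

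An edge of matching $i$ now follows a walk $u^0,\dots,u^{3(d-1)}$ between its ends. Define offsets $o^t$, starting from $o^0=0$. Each step resets the entry of its own coordinate: to $i$ in the first third of the walk, to $i+\chi$ in the second, and to $0$ in the last. Subdivide the edge by the points $(2\chi+1)u^t+o^t$.

An interior offset is nonzero and determines $i$ and $t$, so all interior points are distinct. Consecutive points differ in exactly one coordinate. Require the first pair on each path to be different and the remaining pairs to be equal. The least number of violations is unchanged. ∎

Fix $b>s/d$ and put $\omega:=\min\{1/d,\ b-s/d\}$, so that $W=p^\omega$ when $\varepsilon=p^{-b}$. For rational constants $0<\omega'<\omega$ and $\gamma>0$, chosen at the end, set

$$
M:=\lceil N^{1/(d\omega')-1}\rceil,\qquad\rho:=\lceil N^\gamma\rceil,\qquad R:=MN\rho^2,\qquad Z:=M^dN^{d-1}.
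$$

Fix an odd $k>d+1$ so large that $R^d\rho^{d+1-2k}=o(1)$. We then choose a small constant $a$, then a small constant $\delta$, and finally let $N\to\infty$. Implied constants may depend on these fixed choices, except that constants multiplying a power of $a$ do not depend on $a$ or $\delta$.

We first draw the system in $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$, and call the last coordinate the height. The variable $u'$ becomes the *vertical wire* $\{\rho u'\}\times[0,CN\rho]$. A constraint becomes a *horizontal wire*, a segment joining its two vertical wires. Its height is a multiple of $\rho$, at least $\rho$ from their ends.

Constraints with different directions, or on the same grid line, receive different heights. A grid line carries $O(N)$ constraints, so $O(N)$ heights suffice. Wires of the same kind are then at least $\rho$ apart, but a horizontal wire may cross many vertical ones. Take $M^d$ integer translates of this drawing, at least $\rho$ apart and within distance $O(R/\rho)$ of the origin.

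Identify the plane spanned by $e_d$ and $e_1$ with $\mathbb C$, where $e_d=1$ and $e_1=\mathrm i$. A *ring* with centre $g$, order $r$ and angle $\alpha$ consists of the $2r$ points $g+ae^{\mathrm i(\alpha+\pi j/r)}$. It carries the signed measure $\zeta_g$ that gives the $j$th point mass $(-1)^j/2$.

- Each vertical wire has a ring of order $k$ and angle $0$ at every half-integer height.
- Each horizontal wire has a ring of order $k+2$ and angle $\pi/2$ at every integer point. Its two end rings are twisted to angles $\pi/2\pm\delta$, with signs chosen below.

The number of ring points is $n_0=O(ZN\rho)$. Hence

$$
n_0=o(R^d),\qquad n_0R^{1-d}=o(Z). \tag{6}
$$

We map the drawing to the sphere of radius $R$ in $\mathbb R^s$ by

$$
\Phi(u',u_d):=\Big(u',\ \sqrt{R^2-\|u'\|^2}\,\sin\tfrac{u_d}R,\ \sqrt{R^2-\|u'\|^2}\,\cos\tfrac{u_d}R\Big).
$$

The distance $q(u,v):=\|\Phi(u)-\Phi(v)\|$ is invariant under reflection in any horizontal hyperplane. On the drawing, the differential of $\Phi$ is within $O(1/\rho)$ of the inclusion, and its derivatives of order $j\ge2$ are $O(R^{1-j})$. By the chain rule, for each fixed $j\ge0$,

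$$
\big\|\nabla^j\big(q(u,v)-\|u-v\|\big)\big\|=O\big(\rho^{-1}\|u-v\|^{1-j}\big). \tag{7}
$$

For a signed measure $\mu$ on $\mathbb R^s$, we write $E(\mu)=-\frac12\iint\|u-v\|\,d\mu\,d\mu$. Its *potential* is the function $v\mapsto\int\|u-v\|\,d\mu(u)$. Given *spins* $\sigma_g=\pm1$, let $H(\sigma)$ be the energy of the image of $\sum_g\sigma_g\zeta_g$ under $\Phi$. Then

$$
H(\sigma)=\text{const}+\sum_{\{g,g'\}}\Gamma(g,g')\sigma_g\sigma_{g'},\qquad\Gamma(g,g'):=-\iint q\,d\zeta_g\,d\zeta_{g'}.
$$

**Lemma 5.** *For every sufficiently small $a$, one can choose $\delta$ and the twists so that the following holds for some constant $\kappa>0$ and some $H_0$.*

1. *Every assignment to the $M^d$ copies with $L$ violations in total has spins with $H(\sigma)\le H_0+2\kappa L+o(Z)$.*
2. *Given any spins, let each variable take the spin of the lowest ring on its wire. If this assignment has $L$ violations, then $H(\sigma)\ge H_0+2\kappa L-o(Z)$.*

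*Proof.* A ring of order $r$ annihilates polynomials of degree below $r$. By Taylor's formula, its leading action on a smooth function is that of

$$
\frac{a^r}{(r-1)!}\big(e^{\mathrm ir\alpha}\partial^r+e^{-\mathrm ir\alpha}\bar\partial^r\big)
$$

at its centre, where $\partial,\bar\partial$ are the Wirtinger derivatives. Consider rings of orders $r,r'$ and angles $\alpha,\alpha'$, whose centres are at distance $\ell\ge\frac12$. By (7),

$$
\Gamma=\frac{a^{r+r'}\ell^{1-r-r'}}{(r-1)!\,(r'-1)!}\big(S+O(a+1/\rho)\big), \tag{8}
$$

with $S$ bounded. Let $(\frac12)_j$ denote the falling factorial, and recall that $r$ and $r'$ are odd. If the line of centres has direction $e^{\mathrm i\alpha}$, differentiating $|w|=w^{1/2}\bar w^{1/2}$ gives

$$
S=2\cos\big(r'(\alpha'-\alpha)\big)\Big[(\tfrac12)_{r+r'}+(\tfrac12)_r(\tfrac12)_{r'}\Big]. \tag{9}
$$

The bracket is negative, since its first term is negative and has the larger absolute value. If the line of centres is orthogonal to the plane of the rings, and $r=r'$ and $\alpha=\alpha'$, expanding $(\ell^2+w\bar w)^{1/2}$ gives $S=2\,r!\,(\frac12)_r>0$. On wires in such directions, we negate $\zeta_g$ on every second ring.

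Consecutive rings on any wire now have $\Gamma<0$. Up to a factor close to $1$, rings $j$ steps apart have $j^{1-2r}$ times as large a value of $|\Gamma|$. Call two consecutive rings with different spins a *wall*. Every disagreeing pair on a wire straddles a wall, and each wall is straddled by at most $j$ pairs at distance $j$. Moreover, $\sum_{j\ge2}j^{2-2r}<0.1$. So, compared with constant spins, the interactions within a wire increase by at least $ca^{2r}$ per wall.

Pairs of rings on different wires at distance at least $\rho$ contribute $O(R^d\rho^{d+1-2k})=o(1)$ in total. The remaining pairs consist of a ring $g$ on a horizontal wire and a ring on a vertical wire $V$. Let $\Gamma(g,V)$ be the sum of $\Gamma(g,g')$ over the rings $g'$ of $V$ at distance less than $\rho$ from $g$.

Reflect in the horizontal hyperplane through $g$. This permutes those rings $g'$ and, as $k$ is odd, negates their measures. If $g$ is not twisted, it preserves $\zeta_g$. Hence $\Gamma(g,V)=0$ unless $g$ is an end ring lying on $V$.

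For an end ring with twist $\pm\delta$, (7) shows that $\Gamma(g,V)$ converges, uniformly as $N\to\infty$, to its value for an infinite wire in flat space. Up to the known sign of $\zeta_g$, this value is $\phi(\pm\delta)$ for a smooth function $\phi$, which is odd by the same reflection. The Taylor expansion behind (8) can be differentiated in $\alpha'$ with the same error bound. Since $\sin((k+2)\pi/2)\ne0$, formula (9) gives $\phi'(0)\ne0$ for small $a$.

Choose $\delta\le a$ such that $\kappa:=|\phi(\delta)|$ lies in $(0,a^{2k+5}]$. When all wires have constant spins, each end ring contributes $\pm\kappa+o(1)$. Choose the twists so that both ends of a horizontal wire can contribute $-\kappa$ exactly when its constraint holds. Let $H_0$ be the sum of the internal energies of the wires at constant spins, minus $\kappa$ for each end ring. There are $O(Z)$ end rings, so the first assertion follows.

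For the second, consider the interaction of $g$ with $V$, and replace all spins of $V$ in it by the spin of the ring just above the height of $g$. A spin changes only if it lies beyond a wall. By (8), a wall at distance $\ell$ from $g$ accounts for an error $O(a^{2k+2}(1+\ell)^{-2k})$. Summing over $g$ gives $O(a^{2k+2})$ per vertical wall, which is less than half of its cost $ca^{2k}$.

Only the end rings now couple different wires. Make each wire constant, using the spin of its first ring. A wire with a wall changes at most $\max\{\Delta,2\}$ end terms, each by at most $3\kappa$. The remaining cost of that wall is at least $ca^{2k+4}$, which covers this. With constant spins, every violated constraint has an end term equal to $+\kappa+o(1)$. ∎

To turn $H$ into an instance of (PDSP), we need the tangent plane in (2) to have the same coefficient at every ring point. Let $\bar v_1,\dots,\bar v_{n_0}$ be the images of the ring points under $\Phi$.

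**Lemma 6.** *In polynomial time, one can construct $n_1=\Theta(R^d)$ background locations and $n_0$ ring locations $v_i=\bar v_i+O(R^{1-d})$, with coordinates of $O(\log R)$ bits, such that the following holds for some $\lambda$. Let $y_i=\frac12$ on the rings and $y_i=1$ on the background. Then*

$$
|(Qy)_i-\lambda|\le1/n_0\ \text{ on the rings},\qquad(Qy)_i\ge\lambda+cR^d\ \text{ on the background}.
$$

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $s+1$ on $\mathbb R^s$. Suppose a signed measure has total variation $O(1)$, has support of diameter $O(t)$, and annihilates $\mathcal P$. By Taylor's formula, its potential at distance $\ell$ is $O(t(1+\ell/t)^{-s-1})$. Thus a family of such measures, with $O(1)$ members per cube of side $t$, has total potential $O(t)$.

Start with a constant density $A$ on the shell $R+2\le\|v\|\le R+4$. For each $i$, take the polynomial density $\psi_i\in\mathcal P$ on the unit ball about $(1+3/R)\bar v_i$ that integrates every member of $\mathcal P$ to its value at $\bar v_i$. Subtract $\frac12\sum_i\psi_i$. The $\psi_i$ are uniformly bounded and have bounded overlap, so the result is nonnegative for a large constant $A$. Collect this mass into rational weights in $[0,1]$ on a polynomially fine grid, changing the potential by $O(1)$ on $\|v\|\le2R$.

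We round the weights in the manner of Beck and Fiala (1981). Process dyadic cubes from small to large, up to side $O(R)$. In each cube, freeze the integral weights. Move the others to a vertex of the polytope of weights in $[0,1]$ with the same $\mathcal P$-moments. At most $\dim\mathcal P$ weights remain fractional. Each cube therefore receives $O(1)$ fractional weights from its children, and the cubes of side $t$ change the potential by $O(t)$ in total. Round the last $O(1)$ weights arbitrarily. The points of weight $1$ form the background.

Let $U$ be the potential of the background, and let $U_0(\|v\|)$ be that of the shell with density $1$. We have shown that

$$
U(v)+\tfrac12\sum_i\|v-\bar v_i\|=AU_0(\|v\|)+O(R),\qquad\|v\|\le2R. \tag{10}
$$

The Laplacian of the shell potential is at least $cR^{d-1}$ in this ball. By the divergence theorem, $U_0'\ge cR^d$ on $[R/2,2R]$. The function $U$ is convex, and it equals $AU_0+o(R^{d+1})$ by (6) and (10). Its radial slope at radii above $R-1$ therefore lies between $cn_1$ and $n_1$.

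Put $\lambda:=AU_0(R)$ and $v_i:=(1+\eta_i/R)\bar v_i$, and let $\Psi_i(\eta):=(Qy)_i-\lambda$. The rings contribute an $n_0$-Lipschitz part to $\Psi$ in the maximum norm, and $n_0=o(n_1)$. Hence $\eta\mapsto\eta-\Psi(\eta)/n_1$ has Lipschitz constant at most $1-c$ on $[-1,1]^{n_0}$. By (10), it moves the origin by $O(R^{1-d})$. Its iterates from the origin thus stay of this size, and $O(\log R)$ iterations with $O(\log R)$ bits give the first inequality.

Background locations have norm at least $R+1$. The second inequality follows from (10), since moving the rings changes the potential by $O(n_0R^{1-d})=o(R)$. ∎

Our instance consists of these locations, with $p:=n_1+n_0/2$. Thus $y\in P$, $n\le2p$ and $p=\Theta(R^d)$. For $x\in K$, call a ring *good* if $x-y$ has the pattern $\sigma_g\zeta_g$ on it for a sign $\sigma_g$. Otherwise call it *bad*, and put $\sigma_g=1$.

**Lemma 7.** *Let $a$ be sufficiently small. If $x\in K$ selects the whole background, then $E(x-y)\ge H(\sigma)-o(Z)$. If all rings are also good, then $E(x-y)=H(\sigma)+o(Z)$.*

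*Proof.* Write the measure of $z=x-y$ as $\mu+\nu+\nu'$. Here $\mu$ and $\nu$ carry the masses of the good and bad rings at the points $\bar v_i$, and $\nu'$ moves each mass from $\bar v_i$ to $v_i$. All three have total mass zero.

At distance $\ell$, the potential of a good ring has gradient $O((1+\ell)^{-k})$. So the potential of $\mu$ is $O(1)$-Lipschitz near the sphere. By (6), the cross term between $\mu$ and $\nu'$ is $O(n_0R^{1-d})=o(Z)$.

In $E(\nu')$, each diagonal term is $O(R^{1-d})$. The term for $i\ne l$ is a mixed second difference, of size $O(R^{2-2d}/\|\bar v_i-\bar v_l\|)$. The points lie on the sphere and are separated by a constant, so $\sum_{l\ne i}1/\|\bar v_i-\bar v_l\|=O(R^{d-1})$. Hence $E(\nu')=o(Z)$, which proves the second assertion.

In general, the cross term between $\mu$ and $\nu$ is $O(a^k)$ per bad ring. By (3) and (4), $E(\nu+\nu')$ is at least the quadratic form of $\nu+\nu'$ with kernel

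$$
\frac1{2\sqrt\pi}\int_0^{\sqrt a}e^{-q^2/t^2}dt=\frac{\sqrt a}{2\sqrt\pi}-\frac q2+O\Big(\frac{q^2}{\sqrt a}\Big).
$$

This kernel and its derivative are $O(e^{-q^2/a})$. Dropping $\nu'$ therefore changes the form by $O(n_0R^{1-d})=o(Z)$. Pairs from different bad rings contribute $O(e^{-c/a})$ per bad ring. A bad ring with measure $\nu_g$ and total mass $m_g\in\mathbb Z$ contributes

$$
\frac{\sqrt a}{2\sqrt\pi}\,m_g^2+E(\nu_g)+O(a^{3/2}).
$$

We claim that this exceeds the energy of $\zeta_g$ by at least $ca$. If $m_g\ne0$, the claim holds because both energies are $O(a)$.

If $m_g=0$, then by (7) we may work on a regular polygon. By Crofton's formula, the energy is a positive multiple of the integral, over half-planes, of the squared mass in the half-plane. Half-planes cut arcs from the polygon, and every arc occurs with positive measure. An arc with an odd number of points has absolute mass at least $\frac12$. The alternating patterns attain this value on all odd arcs and have mass $0$ on all even arcs. Every other pattern has a two-point arc of nonzero mass. Scaling by $a$ proves the claim.

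Finally, inserting $\zeta_g$ in place of each bad ring adds only $O(a^{2k})$ of interaction per bad ring, by (8). The margin $ca$ exceeds all the errors charged to a bad ring. ∎

**Theorem 2.** *Fix $s\ge3$ and $b>s/(s-1)$, and let $\omega=\min\{1/(s-1),\ b-s/(s-1)\}$. Finding a $p^{-b}$-solution of (PDSP) in $\mathbb R^s$ is NP-hard. Under ETH, it cannot be done in time $\exp(O(p^\beta))$ for any $\beta<(s-2)\omega$. Both statements hold even when $n\le2p$ and the coordinates have $O(\log p)$ bits.*

*Consequently, under ETH, no algorithm finds $\varepsilon$-solutions in time $\exp(O(\varepsilon^{-\beta}))$ times a polynomial for any $\beta<(s-2)/(s+1)$.*

*Proof.* We may assume $\beta>0$. Choose $\omega'$ with $\beta/(s-2)<\omega'<\omega$. Then choose $\gamma$ so small that

$$
1+2d\gamma<\omega/\omega',\qquad\beta(1/\omega'+2d\gamma)<s-2. \tag{11}
$$

The instance is constructed in polynomial time, and $p=\Theta(N^{1/\omega'+2d\gamma})$. We have $f^*=O(p^2R)$ and $Z=R^d/(N\rho^{2d})$. By (11),

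$$
p^{-b}f^*/Z=O\big(p^{s/d-b}N\rho^{2d}\big)=O\big(p^{-\omega}N\rho^{2d}\big)=o(1).
$$

So every $p^{-b}$-solution is within $o(Z)$ of optimal.

By (2), every $x\in K$ satisfies

$$
f(y)-f(x)=E(x-y)+\sum_i\big((Qy)_i-\lambda\big)(y_i-x_i).
$$

By Lemma 6, this equals $E(x-y)+O(1)$ if $x$ selects the whole background, and is at least $cR^d$ otherwise. Solutions with only good rings have energy $O(n_0)=o(R^d)$. Hence every $p^{-b}$-solution selects the whole background.

Suppose the formula is satisfiable. Lemmas 4, 5 and 7 give

$$
f(y)-f^*\le H_0+2\kappa M^dL_0+o(Z).
$$

By Lemmas 7 and 5, any $p^{-b}$-solution then yields an assignment with at most $M^dL_0+o(Z)$ violations. For large $N$, some copy has fewer than $L_0+\theta N^{d-1}$ violations. This is impossible for an unsatisfiable formula. A $p^{-b}$-solution therefore decides the formula, which proves NP-hardness.

Since $N^{s-2}\le m^{1+o(1)}$, the second inequality in (11) gives $p^\beta=o(m)$. An algorithm with running time $\exp(O(p^\beta))$ would thus contradict ETH.

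For the last assertion, take $b=(s+1)/(s-1)$. Then $\omega=1/(s-1)$, and $\varepsilon^{-\beta}=p^{b\beta}$ with $b\beta<(s-2)\omega$. ∎

## 4 Conclusions and future work

For every fixed $s\ge3$ and every gap that is a fixed inverse power of $p$, Theorems 1 and 2 determine the exponent in the running time of (PDSP), assuming ETH. Both theorems rest on identity (2), which also makes tangent cuts valid. The algorithm uses it to reduce the problem to a small nonnegative energy, and the reduction uses it to isolate that energy. Convexity confines the real decisions to a hypersurface. Separators of that hypersurface have dimension $s-2$, which accounts for the exponent in $W^{s-2}$.

The results concern the worst case, and the logarithmic factors make Algorithm 1 impractical as stated. Its running time depends on $\log(1/\varepsilon)$, so it does not give a subexponential bound for exponentially small gaps. We have also not treated the plane, or powers of the distance other than the first. Two questions deserve further study: (1) whether the dependence on precision can be removed, and (2) whether separate cuts for the local energies $T_X$ strengthen branch and cut methods in practice.
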